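# On the Identifiability of Poisson Branching Structural Causal Models under Arbitrary Injective Encodings Using a Trace Formula

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal discovery for count data starts from labelled counts, but often only an unknown encoding of the counts is recorded. An injective encoding can hide the variables, their values and even their number. All it must preserve is the unlabelled multiset of probabilities, which we call the spectrum. We show that the spectrum is enough for the Poisson Branching Structural Causal Model (PB-SCM). Among PB-SCMs with positive noise rates and thinning coefficients in $(0,1)$, it determines the number of variables and their joint law, up to a permutation of the variables. This holds for every DAG and every such parameter value, with no genericity assumption. The law of the encoded variables remains identifiable when other vertices are hidden, when the encoding also carries a finite-valued hidden regime with its own graph, and when Gaussian noise of unknown covariance is added. The encoding itself is determined up to exchanges of equally probable states. The proof rests on a trace formula that recovers the log probability generating function along monomial curves from oscillations of the spectrum. For noiseless data with one regime and no hidden vertex, we also give a consistent estimator.

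## 1 Introduction

Events trigger other events: a visit leads to a purchase, or a fault leads to an alarm. The PB-SCM of Qiao et al. [2024] describes the resulting counts by binomial thinning and Poisson noise. Xiang et al. [2024] computed its probability generating function (PGF). They found that the logarithm of the PGF is a polynomial whose monomials reveal the skeleton and all colliders.

This theory assumes that the causal variables are given. Suppose instead that each day's counts are stored as an opaque identifier or rendered as an image. Finding the variables behind such records is the problem of causal representation learning. For continuous variables, one observational distribution cannot solve it when the encoding is unrestricted (Hyvärinen and Pajunen [1999], Locatello et al. [2019]). Positive results therefore usually require auxiliary variables, interventions, or a structured encoding.

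For counts, an arbitrary injective encoding retains only the list of numbers $P(\mathbf X=x)$, without their labels $x$. Moments, conditional independences and the PGF all seem to need those labels. We prove that the PGF can nevertheless be recovered. The log-probabilities fall close to arithmetic progressions in certain regions of the lattice, and the offsets of these progressions are values of the log-PGF. An oscillatory sum over the unlabelled list detects them.

The paper makes three contributions.

1. We prove a trace formula for count vectors whose log-PGF is a polynomial with positive non-constant coefficients (Theorem 1). It implies that two such laws have the same spectrum exactly when a linear bijection carries one to the other. Finite unions of rescaled spectra also decompose uniquely, even after sparse corruption (Theorem 2).
2. For PB-SCMs with coefficients in $(0,1)$, we deduce that an unknown injective encoding loses no information about the latent law except the names of the variables (Theorem 3). No parameter value is exceptional.
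3. For such models with one regime, no hidden vertex and no observation noise, we give an estimator that is consistent for the identifiable part of the graph. It estimates each latent probability at rate $n^{-1/2}$ (Theorem 4).

## 2 Related work

**Thinning models.** Qiao et al. [2024] orient edges of a PB-SCM by cumulants, and Xiang et al. [2024] do so by local PGFs. Gao et al. [2026] identify the whole DAG under Poisson thinning, and under binomial thinning with non-Poisson noise. These results use labelled counts.

**Representation learning.** Khemakhem et al. [2020] obtain identifiability from auxiliary variables, and von Kügelgen et al. [2023] from interventions. For finite-state latent variables, Kivva et al. [2021] and Zhang et al. [2026] first recover unlabelled latent states and then label them using a sparse measurement graph. They restrict the encoding and leave the latent law largely free, whereas we restrict the latent law and leave the injective encoding free. The reduction of identifiability to measure-preserving bijections of the latent space is standard (Xi and Bloem-Reddy [2023]).

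**Structure from a spectrum.** The closest precedents known to us are the following. Painsky et al. [2016] recover independent binary components from their sorted joint probabilities. Cotler et al. [2019] study when the spectrum of a generic local Hamiltonian determines its tensor factorization. Our latent variables are dependent and unbounded, their number is unknown, and the result covers all parameters.

Our method borrows the idea of applying Poisson summation to a lattice-indexed spectrum from Berry and Tabor [1976]; see also Colin de Verdière [1980]. Their formulas do not apply directly here. The log-probability has no given smooth extension, and its curvature can have different orders of magnitude in different directions. We prove the required formula in full.

## 3 Encoded Poisson Branching Structural Causal Model

We first define the model and then recall the facts about its PGF that we use. Write $\mathbb N=\{0,1,\dots\}$, and let $e_i$ be the $i$-th unit vector.

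### 3.1 Problem Formulation

**Definition 1** (PB-SCM; Qiao et al. [2024]). *On a finite DAG with parent sets $Pa(i)$ and child sets $Ch(i)$, let*
$$X_i=\sum_{j\in Pa(i)}\alpha_{j,i}\circ X_j+\epsilon_i,\qquad \epsilon_i\sim \mathrm{Pois}(\mu_i),$$
*where $\mu_i>0$, $\alpha_{j,i}\in(0,1]$, and $\alpha\circ X$ is a sum of $X$ Bernoulli$(\alpha)$ variables. All Bernoulli and noise variables are independent. We call the model **proper** if every $\alpha_{j,i}<1$.*

**Definition 2** (Encoded PB-SCM). *A hidden regime $S$ takes finitely many values $s$, with probabilities $\omega_s>0$. Given $S=s$, the vector $\mathbf X\in\mathbb N^{d_s}$ consists of $d_s\ge1$ of the variables of a proper PB-SCM. The other vertices are called hidden. The DAG, its size and its parameters may depend on $s$. We observe*
$$Y=f(S,\mathbf X)+\zeta,$$
*where $f$ is an injective map from the states $(s,x)$ into a Euclidean space, and $\zeta\sim N(0,\Sigma)$ is independent of $(S,\mathbf X)$. The case $\Sigma=0$ is allowed.*

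The basic case has one regime and $Y=f(\mathbf X)$. If all regimes share one PB-SCM, then $S$ is an arbitrary finite nuisance variable entangled with the counts.

**Goal.** From the law of $Y$ alone, determine the regimes, the numbers $d_s$, the law of $\mathbf X$ in each regime, and the encoding $f$.

### 3.2 Preliminary

**Definition 3** (Cluster law). *Let $A\subset\mathbb Z^d$ be finite and nonempty, and suppose that some $m_0\in\mathbb Z^d$ satisfies $m_0\cdot a>0$ for all $a\in A$. Given rates $\nu_a>0$, the cluster law $\nu$ is the law of $\sum_{a\in A}N_aa$, where the $N_a\sim\mathrm{Pois}(\nu_a)$ are independent. Put $|\nu|=\sum_a\nu_a$.*

*Two cluster laws are **equivalent**, written $\nu\cong\nu'$, if some linear bijection $T:\operatorname{span}A\to\operatorname{span}A'$ satisfies $TA=A'$ and $\nu'_{Ta}=\nu_a$. A cluster law is **reduced** if $A$ generates the group $\mathbb Z^d$.*

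Choosing a basis of the group generated by $A$ shows that every cluster law is equivalent to a reduced one. The log-PGF of a cluster law is $\sum_a\nu_a(\mathbf z^a-1)$.

Theorems 1 and 2 of Xiang et al. [2024] state that a PB-SCM satisfies
$$\log\mathbb E[\mathbf z^{\mathbf X}]=\sum_i\mu_i(T_i-1),\qquad T_i=z_i\prod_{j\in Ch(i)}(1-\alpha_{i,j}+\alpha_{i,j}T_j).\tag{1}$$
Hiding vertex $j$ amounts to setting $z_j=1$. Hence every nonempty subvector of a PB-SCM has a cluster law with $A\subset\mathbb N^d\setminus\{0\}$. For a proper model, $A$ contains every $e_i$, because $\nu_{e_i}\ge\mu_i\prod_{j\in Ch(i)}(1-\alpha_{i,j})>0$.

For a proper model without hidden vertices, Theorems 4–6 of the same paper take the following form. Each statement is read off from (1) by setting all other $z_l$ to zero.

- **(G1)** Distinct vertices $i,j$ are adjacent if and only if $e_i+e_j\in A$.
- **(G2)** Let $i,k$ be distinct neighbours of $j$. If they are non-adjacent, then $i\to j\leftarrow k$ if and only if $e_i+e_j+e_k\notin A$. If they are adjacent, then $i\to j\leftarrow k$ if and only if $e_i+2e_j+e_k\in A$.

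**Definition 4** (Spectrum). *The spectrum of a discrete law with mass function $p$ is the multiset $\{p(x):p(x)>0\}$. For a cluster law we denote it by $\operatorname{Spec}(\nu)$.*

Equivalent cluster laws have the same spectrum.

## 4 Structure Learning of PB-SCM Using the Spectrum

We begin with a heuristic and then state the trace formula. From it we derive rigidity of the spectrum, identifiability of the causal model, and an estimator. All proofs are in the appendix. Write $\mathrm e(y)=\exp(2\pi i y)$.

### 4.1 Motivating Example

Let $X\sim\mathrm{Pois}(\mu)$ and let $u$ be large. The formal sum $\sum_x\mathrm e(\log p(x)/u)$ depends only on the spectrum. Consecutive phases differ by $\log(\mu/(x+1))/u$. We therefore expect cancellation except where this difference is near an integer $-m$, that is, near $x=\mu e^{mu}$. By Stirling's formula, the leading part of the phase there is $\mu e^{mu}/u$, modulo integers. Its numerator is the non-constant part of the log-PGF at $z=e^{mu}$.

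In several variables, the same heuristic substitutes $z_i=z^{m_i}$ in the log-PGF. For $X_1\to X_2$ with coefficient $\alpha$, it produces the polynomials
$$\mu_1(1-\alpha)z^{m_1}+\mu_2z^{m_2}+\mu_1\alpha z^{m_1+m_2}.$$
One exponent is always the sum of the other two. Three independent Poisson variables with the same three rates would give three unrelated exponents. Thus relations among the exponents reveal both the dimension and the edge.

### 4.2 Trace Formula

Let $\nu$ be a reduced cluster law on $\mathbb Z^d$ with mass function $p$. Define
$$\mathcal M=\{m\in\mathbb Z^d:m\cdot a>0\text{ for all }a\in A\},\qquad P_m(z)=\sum_{a\in A}\nu_az^{m\cdot a}.$$
For $m\in\mathcal M$, let $c_mz^{\Delta_m}$ be the leading term of the polynomial $\det\big(\sum_a\nu_az^{m\cdot a}aa^{\top}\big)$. Every element of $A$ belongs to a basis of $\mathbb R^d$ contained in $A$. The Cauchy–Binet formula therefore gives $c_m>0$ and $\Delta_m\ge\deg P_m$.

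Fix a smooth function $\chi\ge0$, not identically zero, with compact support in $(0,1)$. Let $P$ be a nonzero real polynomial with $P(0)=0$, and let $h\not\equiv0$ be an entire function. For large $L$, put
$$\varphi_L^h(t)=\int\chi(u-L)\,h(1/u)\,\mathrm e\Big(\frac{\log t-P(e^u)}{u}\Big)\,du,\qquad \mathcal T_\nu^h(L)=\sum_{t\in\operatorname{Spec}(\nu)}\varphi_L^h(t).\tag{2}$$
The series converges absolutely, and it uses no labels.

**Theorem 1** (Trace formula). *In this setting, assume that $P(1)\ge|\nu|$. Let $\mathcal M_P=\{m\in\mathcal M:P_m=P\}$, which is a finite set. As $L\to\infty$, the following hold.*

1. *If $\mathcal M_P$ is empty, then $\mathcal T^h_\nu(L)=O(e^{-NL})$ for every $N$.*
2. *Otherwise, with $\Delta=\max_{m\in\mathcal M_P}\Delta_m$, there is $c>0$ such that*
$$\mathcal T^h_\nu(L)=(-1)^{\Delta}e^{-i\pi d/4}\,(c+o(1))\,h(1/L)\,L^{d/2}\,e^{\Delta L/2}.$$

States near the boundary of the support produce partial sums $\sum_{a\in B}\nu_az^{m\cdot a}$ with $B\subsetneq A$. These include the polynomials attached to the local PGFs of Xiang et al. [2024]. The condition $P(1)\ge|\nu|$ ensures that none of them equals $P$.

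### 4.3 Rigidity of the Spectrum

Call a multiset of positive numbers **thin** if, for some $\gamma\in[0,1/2)$, it has $O(E^\gamma)$ entries in $[e^{-E},\infty)$ as $E\to\infty$. Finite multisets are thin. Two multisets are **almost equal** if they become equal after a thin part is deleted from each.

**Theorem 2** (Spectral rigidity). *Let $(\omega_s,\nu^{(s)})_s$ and $(\omega'_t,\nu'^{(t)})_t$ be finite lists of positive weights and cluster laws, of any dimensions. The multiset unions*
$$\biguplus_s\omega_s\operatorname{Spec}(\nu^{(s)})\qquad\text{and}\qquad\biguplus_t\omega'_t\operatorname{Spec}(\nu'^{(t)})$$
*are almost equal if and only if there is a bijection $s\mapsto t$ with $\omega_s=\omega'_t$ and $\nu^{(s)}\cong\nu'^{(t)}$.*

*In particular, if some bijection of supports carries one cluster law to another, then some linear bijection does.*

The weights need not sum to one. So the equivalence class of a cluster law is still determined after zero inflation, or after finitely many states have been merged, split or discarded.

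### 4.4 Identifiability

For proper PB-SCMs, the linear bijection in Theorem 2 must be a permutation. This gives the main causal result.

**Theorem 3** (Identifiability under arbitrary injective encodings). *Suppose that two encoded PB-SCMs, as in Definition 2, give the same law of $Y$. Then $\Sigma=\Sigma'$, and the two models have the same number of regimes. After renaming the regimes and permuting the coordinates within each regime, the following hold.*

1. *For every $s$, we have $\omega_s=\omega'_s$ and $d_s=d'_s$, and $\mathbf X$ has the same law given $S=s$ in both models.*
2. *We have $f'=f\circ\tau$, where $\tau$ is a permutation of the states that preserves their probabilities. Conversely, every such $\tau$ leaves the law of $Y$ unchanged.*
3. *If distinct states have distinct probabilities, then $f'=f$. For any fixed graphs and hidden sets, this condition holds for Lebesgue-almost every parameter value.*

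Parts 1 and 2 hold at every parameter value. Consequently, whatever the labelled law of $\mathbf X$ identifies in a proper PB-SCM is also identified by the law of $Y$, up to the names of the variables. Combining this with (G1) and (G2) gives a graphical statement.

**Corollary 1** (Graphical implication). *In Theorem 3, consider a regime in which neither model has hidden vertices. The two DAGs have the same skeleton. A vertex with at least two parents in one model has the same parents, incoming coefficients and noise rate in the other.*

### 4.5 Learning Causal Structure of PB-SCM Using the Spectrum

The trace formula examines extremely small probabilities. Once identifiability is known, however, it suffices to fit the observed frequencies. In this subsection there is one regime, no hidden vertex, and $\Sigma=0$.

For $j\ge2$, let $\Theta_j$ be the set of PB-SCMs with at most $j$ vertices, noise rates in $[1/j,j]$ and coefficients in $[1/j,1-1/j]$. Let $\mathsf s(\vartheta)$ be the spectrum of a model $\vartheta$, listed in decreasing order.

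---

**Algorithm 1:** Causal discovery from encoded counts

**Input:** i.i.d. observations $Y_1,\dots,Y_n$.

1. Sort the relative frequencies of the distinct observed values as $\hat{\mathsf s}_1\ge\hat{\mathsf s}_2\ge\cdots$, padding with zeros.
2. Find the least $j\in\{2,\dots,n\}$ with $\min_{\vartheta\in\Theta_j}\|\mathsf s(\vartheta)-\hat{\mathsf s}\|_2\le n^{-1/3}$. Let $\tilde\vartheta$ be a minimizer. If there is no such $j$, use any fixed model.
3. List the states $x_1,x_2,\dots$ by decreasing probability under $\tilde\vartheta$. Give the label $x_k$ to the $k$-th most frequent value, and put $\hat p(x_k)=\hat{\mathsf s}_k$.

**Output:** the DAG of $\tilde\vartheta$, the labels, and $\hat p$.

---

**Theorem 4** (Consistency). *Let $Y=f(\mathbf X)$, where $f$ is injective and $\mathbf X$ is the full vector of a proper PB-SCM with mass function $p$. After a sample-dependent permutation of the estimated coordinates, the following hold as $n\to\infty$.*

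1. *With probability tending to one, the output DAG is the DAG of a proper PB-SCM with mass function $p$.*
2. *For each fixed $x$, we have $\hat p(x)=p(x)+O_P(n^{-1/2})$. With probability tending to one, the value labelled $x$ is $f(x')$ for a state with $p(x')=p(x)$.*

The algorithm needs no bound on the number of variables or on the parameters. The guarantee is pointwise in the model, and we make no claim about running time.

## 5 Case Studies

Two exact examples show the role of the assumptions.

**Deterministic edges.** If $X_1=\epsilon_1$ and $X_2=X_1+\epsilon_2$, then $(X_1,X_2)$ has the same spectrum as the independent pair $(\epsilon_1,\epsilon_2)$. So Theorem 3 fails if coefficients equal to one are allowed. Theorem 2 still applies to these models and shows that linear equivalence is the only ambiguity in their law.

**Infinitely many cluster types.** The polynomial form of (1) cannot be replaced by infinite divisibility alone.

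**Proposition 1.** *For every $d\ge2$, there are compound Poisson laws on $\mathbb N^d$ and on $\mathbb N$, both with full support and infinitely many cluster types, that have the same spectrum.*

## 6 Conclusion

For a proper PB-SCM, the unlabelled probabilities determine the joint law of the counts up to the names of the variables. An unknown injective encoding therefore costs no identifiability. The reason is that the polynomial log-PGF appears in the oscillations of the spectrum.

The result has three limitations. It does not orient edges that labelled counts leave undetermined. Our estimator requires exact repetitions among the observations and has no uniform sample bound. Finally, feedback cycles and Poisson thinning produce infinitely many cluster types, and we leave spectral rigidity open for those models.

## References

M. V. Berry and M. Tabor. Closed orbits and the regular bound spectrum. *Proceedings of the Royal Society of London A*, 349:101–123, 1976.

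Y. Colin de Verdière. Spectre conjoint d'opérateurs pseudo-différentiels qui commutent. II. Le cas intégrable. *Mathematische Zeitschrift*, 171:51–73, 1980.

W. Cook, A. M. H. Gerards, A. Schrijver, and É. Tardos. Sensitivity theorems in integer linear programming. *Mathematical Programming*, 34:251–264, 1986.

J. S. Cotler, G. R. Penington, and D. H. Ranard. Locality from the spectrum. *Communications in Mathematical Physics*, 368:1267–1296, 2019.

P. Gao, M. Cai, and H. Hara. Causal DAG identification for count data via Poisson thinning structural equation models. arXiv:2609.06098, 2026.

A. Hyvärinen and P. Pajunen. Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks*, 12:429–439, 1999.

I. Khemakhem, D. P. Kingma, R. P. Monti, and A. Hyvärinen. Variational autoencoders and nonlinear ICA: A unifying framework. In *AISTATS*, 2020.

B. Kivva, G. Rajendran, P. Ravikumar, and B. Aragam. Learning latent causal graphs via mixture oracles. In *NeurIPS*, 2021.

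F. Locatello et al. Challenging common assumptions in the unsupervised learning of disentangled representations. In *ICML*, 2019.

A. Painsky, S. Rosset, and M. Feder. Generalized independent component analysis over finite alphabets. *IEEE Transactions on Information Theory*, 62, 2016. arXiv:1508.04934.

J. Qiao, Y. Xiang, Z. Chen, R. Cai, and Z. Hao. Causal discovery from Poisson branching structural causal model using high-order cumulant with path analysis. In *AAAI*, 2024.

G. W. Stewart. On scaled projections and pseudoinverses. *Linear Algebra and its Applications*, 112:189–193, 1989.

J. von Kügelgen et al. Nonparametric identifiability of causal representations from unknown interventions. In *NeurIPS*, 2023.

Q. Xi and B. Bloem-Reddy. Indeterminacy in generative models: Characterization and strong identifiability. In *AISTATS*, 2023.

Y. Xiang, J. Qiao, Z. Liang, Z. Zeng, R. Cai, and Z. Hao. On the identifiability of Poisson branching structural causal model using probability generating function. In *NeurIPS*, 2024.

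W. Zhang, Y. Wang, and Y. Gu. Discrete causal representation learning. arXiv:2603.25017, 2026.

# Appendix

## A Proof of the Trace Formula

We divide the states into regions according to which cluster types occur in large numbers. In each region we interpolate $\log p$ smoothly along the lattice generated by those types. We then apply Poisson summation and evaluate the resulting integrals.

**Notation.** Put $W=e^L$ and $D=\deg P\ge1$. Throughout, $L$ is large. Positive constants $c,C$ may depend on $\nu,P,h$, the fixed cutoff functions, and the order of a derivative. They never depend on $L$ or on the region. A quantity is *negligible* if it is $O(W^{-N})$ for every $N$.

Let $\Gamma$ be the support of $p$. For $B\subseteq A$, define
$$q_B(x)=\sum_{k\in\mathbb N^B:\ \sum k_aa=x}\ \prod_{a\in B}\frac{\nu_a^{k_a}}{k_a!},\qquad w_a(\theta)=\nu_ae^{a\cdot\theta},$$
$$K_B(\theta)=\sum_{a\in B}w_a(\theta),\qquad H_B(\theta)=\sum_{a\in B}w_a(\theta)aa^\top.$$
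We regard $H_B$ as an operator on $\operatorname{span}B$, and drop the subscript when $B=A$. Then $p=e^{-|\nu|}q$. Moreover, $p_\theta(x)=q(x)e^{\theta\cdot x-K(\theta)}$ is the mass function of the cluster law with rates $w_a(\theta)$.

Pairing $\sum k_aa=x$ with $m_0$ gives $k_a\le C|x|$. We can bound $q_B$ below by one of its terms and above by $e^{|\nu|}$. Thus
$$|\log q_B(x)|\le C(2+|x|)\log(2+|x|)\quad\text{whenever }q_B(x)>0.\tag{A.1}$$

For positive numbers $y_a$, the function $\sum_{a\in B}(w_a(\eta)-y_a\,a\cdot\eta)$ is coercive on $\operatorname{span}B$ and has positive definite Hessian. Hence $\nabla K_B$ is a diffeomorphism from $\operatorname{span}B$ onto $\{\sum_By_aa:y_a>0\}$. With $\bar a=\sum_{a\in A}a$, we can therefore define $\theta(x)$ on an open set containing $\Gamma$ by
$$\nabla K(\theta(x))=x+\bar a.$$

We also use the following consequence of convexity, for $\eta_0,y\in\operatorname{span}B$.

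**(C)** If $H_B\succeq\lambda I$ on the unit ball about $\eta_0$ and $|y-\nabla K_B(\eta_0)|<\lambda/2$, then $y=\nabla K_B(\eta)$ for some $\eta$ with $|\eta-\eta_0|<1$.

Indeed, $K_B(\eta)-y\cdot\eta$ is larger on the boundary of that ball than at its centre.

### A.1 Auxiliary Lemmas

**Lemma 1** (Non-stationary phase). *Let $\mathcal V$ be a smooth vector field with constant divergence. Let $F$ be smooth with compact support, and let $\Phi$ be smooth and real. Suppose that $Z\ge1$, $\lambda>0$, and that on $\operatorname{supp}F$, for all $j\ge0$,*
$$|\mathcal V\Phi|\ge\lambda,\qquad|\mathcal V^{j+1}\Phi|\le C_jZ^j|\mathcal V\Phi|,\qquad|\mathcal V^jF|\le C_jMZ^j.$$
*Then $|\int F\,\mathrm e(\Phi)|\le C'_NM\operatorname{vol}(\operatorname{supp}F)(Z/\lambda)^N$ for every $N$. The constant depends only on $N$, the $C_j$ and the divergence.*

*Proof.* Integration by parts replaces $F$ by $-(2\pi i)^{-1}(\mathcal V+\operatorname{div}\mathcal V)(F/\mathcal V\Phi)$. We have $\mathcal V^j(1/\mathcal V\Phi)=O(Z^j/\lambda)$. So the new function satisfies the same hypothesis with $MZ/\lambda$ in place of $M$. Repeat $N$ times. $\square$

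**Lemma 2** (Very small probabilities). *Fix $\varepsilon>0$. If $E=-\log t\ge W^{D+\varepsilon}$, then $\varphi_L^h(t)=O(E^{-N})$ for every $N$.*

*Proof.* The phase $-(E+P(e^u))/u$ has derivative $E/u^2+O(W^D)\asymp E/L^2$. Its higher derivatives are $O(E/L^2)$. Apply Lemma 1 with $\mathcal V=\partial_u$ and $Z=1$, and use $L^2\le E^{1/2}$. $\square$

Since $\sum_xp(x)e^{|x|}<\infty$, we have $-\log p(x)\ge|x|-C$. Hence the series (2) converges absolutely. Also, the sum of $|\varphi_L^h(p(x))|$ over $|x|>W^{D+2}$ is negligible.

The next proof uses the rounding idea behind the proximity theorem of Cook et al. [1986].

**Lemma 3** (Tilting towards a state). *For all $x\in\Gamma$,*
$$|\theta(x)|\le C\log(2+|x|),\qquad p_{\theta(x)}(x)\ge(2+|x|)^{-C}.$$

*Proof.* Write $w_a=w_a(\theta(x))$, and write $x=\sum k_aa$ with $k\in\mathbb N^A$. Pairing $\sum w_aa=x+\bar a$ with $m_0$ gives $w_a\le C(1+|x|)$.

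The vector $v=w-k-\mathbf 1\in\mathbb R^A$ lies in the kernel of the map $g\mapsto\sum g_aa$. This kernel meets each closed orthant in a rational polyhedral cone. Hence $v=\sum_jt_jg^j$ with $t_j>0$, where the $g^j$ are distinct members of a fixed finite set of integer kernel vectors and lie in a common orthant. In particular, if $g^j_a\ne0$, then $v_a$ is nonzero and has the same sign.

Suppose that $w_a<1$. Then $v_a<0$, so some $g=g^j$ has $g_a<0$. Every $b$ with $g_b>0$ has $v_b>0$, and hence $w_b>1$. Since $g$ is in the kernel, $\sum_bg_b\log w_b=\sum_bg_b\log\nu_b=O(1)$. Therefore
$$|g_a|\log w_a\ge-\sum_{b\ne a,\ g_b<0}|g_b|\log w_b-C\ge-C\log(2+|x|).$$
So $|\log w_a|\le C\log(2+|x|)$ for all $a$. Since $A$ spans $\mathbb R^d$, this bounds $\theta(x)$.

Now put $s_j=\max(0,\lfloor t_j\rfloor-1)$ and $k'=k+\sum_js_jg^j$. Then $k'$ is integral, $\sum k'_aa=x$, and $|k'_a-w_a|\le C$. If $k'_a<k_a$, then some $j$ has $g^j_a<0$ and $s_j>0$, so that $t_j-s_j\ge1$. In that case
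$$k'_a=w_a-1+\sum_l(t_l-s_l)|g^l_a|>0.$$
Thus $k'\in\mathbb N^A$, and $p_{\theta(x)}(x)\ge\prod_a\Pr(\mathrm{Pois}(w_a)=k'_a)$. By Stirling's formula, a factor with $w_a\ge1$ is at least $cw_a^{-1/2}$. A factor with $w_a<1$ is at least $cw_a^{C}$. $\square$

The boundedness in the next lemma is a classical property of weighted least squares (see Stewart [1989]).

**Lemma 4.** *The vectors $\ell_a(\theta)=w_a(\theta)H(\theta)^{-1}a$ and all their derivatives are bounded on $\mathbb R^d$.*

*Proof.* Fix $a$ and a coordinate $i$. For $b\in A$, let $\tilde b$ be $b$ with its $i$-th entry replaced by $\mathbf 1_{\{b=a\}}$. Cramer's rule and the Cauchy–Binet formula give
$$(\ell_a)_i=\frac{\sum_Iw^I\det(b)_{b\in I}\,\det(\tilde b)_{b\in I}}{\sum_Iw^I\big(\det(b)_{b\in I}\big)^2},\qquad w^I=\prod_{b\in I}w_b(\theta),$$
where $I$ ranges over the $d$-element subsets of $A$. Each term of the numerator is bounded by a constant times the corresponding term of the denominator. So $\ell_a$ is bounded. For a fixed direction $v$,
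$$\partial_v\ell_a=(a\cdot v)\ell_a-\sum_b(b\cdot v)(b\cdot\ell_a)\ell_b,$$
and induction bounds all derivatives. $\square$

### A.2 Smooth Interpolation of the Probabilities

Choose a smooth $\psi\ge0$ with compact support in $(-1,1)^d$ and $\sum_{\kappa\in\mathbb Z^d}\psi(\cdot-\kappa)=1$. Put $\psi_\kappa(x)=\psi(\theta(x)-\kappa)$. Extended by zero, this is a smooth function with compact support in $\mathbb R^d$. By Lemmas 2 and 3, for a large constant $C_0$,
$$\mathcal T^h_\nu(L)=\sum_{|\kappa|\le C_0L}\mathcal T_\kappa+\text{negligible},\qquad\mathcal T_\kappa=\sum_{x\in\Gamma}\psi_\kappa(x)\varphi^h_L(p(x)).\tag{A.2}$$
The set $\mathcal M_P$ is finite, because its elements satisfy $0<m\cdot a\le D$ for all $a$. We take $C_0>|m|+1$ for all $m\in\mathcal M_P$. There are $O(L^d)$ indices $\kappa$ in (A.2), and $|x|\le W^C$ on the support of each corresponding $\psi_\kappa$.

**Separating large and small rates.** Put $\delta=6^{-|A|-2}/(d+1)$ and $R_j=W^{\delta6^j}$ for $0\le j\le|A|$. The $|A|+1$ intervals $(R_j,R_j^6]$ are disjoint. For a given $\kappa$, one of them contains none of the numbers $w_a(\kappa)$. Let $R=R_j$ for the least such $j$, and put
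$$B=\{a\in A:w_a(\kappa)>R^6\}.$$
Then $w_a(\kappa)\le R$ for $a\notin B$. Also $R\ge W^\delta$ and $R^6\le W^{1/2}$.

If $B$ is empty, then $|x|\le CR$ on the support of $\psi_\kappa$. By (A.1), $|\log p(x)|\le CRL$ for the states in this support. The phase in (2) then has derivative of order $W^D/L$, and its higher derivatives are $O(W^D/L)$. Lemma 1 shows that $\mathcal T_\kappa$ is negligible.

Assume from now on that $B$ is nonempty. Let $V=\operatorname{span}B$ and $r=\dim V$. Let $\Lambda\subset V$ be the lattice generated by $B$, with covolume $|\Lambda|$ and dual lattice $\Lambda^*\subset V$. Write $\theta_V$ for the orthogonal projection of $\theta$ onto $V$, and put
$$U=\{\eta\in V:|\eta-\kappa_V|<\sqrt d+2\}.$$
On $U$ we have $cR^6\le w_a(\eta)\le W^C$ for $a\in B$. In particular, $H_B\succeq cR^6I$ there.

**Lemma 5** (Interpolation). *There are $O(R^d)$ disjoint cosets $x_0+\Lambda\subset\mathbb Z^d$ whose union agrees with $\Gamma$ on the set $\{\psi_\kappa\ne0\}$. For each of them, the following hold.*

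*(a) The function $y\mapsto\psi_\kappa(x_0+y)$ on $V$ has compact support in $\nabla K_B(U)$. All derivatives of $\eta\mapsto\psi_\kappa(x_0+\nabla K_B(\eta))$ are $O(1)$.*

*(b) There is a smooth function $\sigma>0$ on $U$ with $\log\sigma=O(R^2L)$, whose logarithm has derivatives of order $j\ge1$ bounded by $O(R^{2j})$. Whenever $y=\nabla K_B(\eta)\in\Lambda$ and $\psi_\kappa(x_0+y)\ne0$,*
$$\log q(x_0+y)=K_B(\eta)-\eta\cdot y+\log\sigma(\eta)+O(e^{-R}).$$

*(c) If $B=A$, there is exactly one coset, with $x_0=0$. Then $\sigma$ is the restriction of a function $J$ that does not depend on $\kappa$. On $U$ it satisfies $J\asymp(\det H)^{-1/2}$ and $|\nabla\log J|\le C$.*

*Proof.* For a real point $x\in\operatorname{supp}\psi_\kappa$, put $\theta=\theta(x)$. Then $w_a(\theta)\asymp w_a(\kappa)$, so
$$x=\nabla K_B(\theta_V)+O(R).\tag{A.3}$$
Hence every integer point of the support is congruent modulo $\Lambda$ to a point of norm at most $CR$. In each coset of $\Lambda$ in $\mathbb Z^d$ that has a point of norm at most $CR$, choose one such point $x_0$. Choose $x_0=0$ for $\Lambda$ itself. This gives $O(R^d)$ cosets, some of which we discard below.

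**The cutoff.** Let $y\in V$, and suppose that $x=x_0+y$ lies in $\operatorname{supp}\psi_\kappa$. By (A.3) and (C), $y=\nabla K_B(\eta)$ with $|\eta-\theta_V|<1$. This proves the claim about the support.

Differentiating $\nabla K(\theta)=x_0+\bar a+\nabla K_B(\eta)$ with respect to $\eta$ in a direction $v\in V$ gives
$$\partial_v\theta=\sum_{a\in B}e^{a\cdot(\eta-\theta)}(a\cdot v)\,\ell_a(\theta).$$
The exponential factors are bounded on the support. By Lemma 4 and induction, so are all derivatives of $\theta$ of positive order. This proves (a).

**The small rates.** We have $q(x)=\sum_vq_{A\setminus B}(v)\,q_B(x-v)$. For $x\in x_0+\Lambda$, let $q^\flat(x)$ be the part of this sum over
$$\mathcal N=\{v\in x_0+\Lambda:|v|\le R^2,\ q_{A\setminus B}(v)>0\}.$$
Suppose that $x\in\Gamma$ and $\psi_\kappa(x)\ne0$. Under the rates $w_a(\theta(x))$, the variables $N_a$ with $a\notin B$ have means $O(R)$. The exponential Markov inequality gives
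$$\Pr\Big(\Big|\sum_{a\notin B}N_aa\Big|>R^2\Big)\le e^{CR-R^2}.$$
Dividing by the bound $p_{\theta(x)}(x)\ge W^{-C}$ of Lemma 3, we obtain
$$q^\flat(x)=q(x)\big(1+O(e^{-R})\big).\tag{A.4}$$
In particular, a coset with empty $\mathcal N$ contains no such $x$. We discard exactly these cosets.

**The large rates.** Let $\eta\in U$, $y=\nabla K_B(\eta)\in\Lambda$ and $v\in\mathcal N$. Put $v'=v-x_0$, so that $v'\in\Lambda$ and $|v'|\le2R^2$. Fourier inversion gives
$$q_B(y-v')\,e^{\eta\cdot(y-v')-K_B(\eta)}=\frac{|\Lambda|}{(2\pi)^r}\int_{V/2\pi\Lambda^*}\exp\Big\{\sum_{a\in B}w_a(\eta)(e^{ia\cdot t}-1-ia\cdot t)+iv'\cdot t\Big\}dt.\tag{A.5}$$
Fix $t_0>0$, depending only on $B$, such that the ball $|t|\le t_0$ embeds in the torus and $|a\cdot t|\le1$ on it for all $a\in B$. Since $B$ generates $\Lambda$, the function $\sum_B(1-\cos a\cdot t)$ vanishes on the torus only at zero. So the part of (A.5) outside the ball is $O(e^{-cR^6})$.

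For every $\eta\in U$, define $J_v(\eta)$ as the right side of (A.5) with the integral restricted to the ball. It is smooth, and it is real by the symmetry $t\mapsto-t$. On the ball, the integrand has modulus at most $\exp(-t^\top H_Bt/3)$. Every $\eta$-derivative of its exponent is $O(t^\top H_Bt)$. Hence all derivatives of $J_v$ are $O((\det H_B)^{-1/2})$.

Substitute $t=H_B^{-1/2}s$. Since $|t|\le CR^{-3}|s|$, the exponent becomes
$$-|s|^2/2+O(R^{-3}|s|^3+R^{-1}|s|).$$
The domain of $s$ contains a ball of radius $cR^3$. Dominated convergence gives, uniformly in $\kappa$, $\eta$ and $v$,
$$J_v=|\Lambda|(2\pi)^{-r/2}(\det H_B)^{-1/2}(1+o(1)).\tag{A.6}$$
Thus $J_v\ge W^{-C}$, and every derivative of $J_v$ is $O(J_v)$.

It follows that (A.5) is positive. Together with (a), this shows that every point of a retained coset at which $\psi_\kappa\ne0$ belongs to $\Gamma$. This proves the first assertion of the lemma.

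Finally, put
$$\sigma(\eta)=\sum_{v\in\mathcal N}q_{A\setminus B}(v)\,e^{\eta\cdot(v-x_0)}J_v(\eta).$$
Equations (A.4)–(A.6) give the formula in (b). All terms are positive, so derivatives of $\sigma$ of order $j$ are $O(R^{2j}\sigma)$. This bounds the derivatives of $\log\sigma$. The bound on $\log\sigma$ itself follows from (A.1), (A.6), $|\eta|\le CL$ and $|\mathcal N|\le CR^{2d}$.

If $B=A$, then $\Lambda=\mathbb Z^d$ and $\mathcal N=\{0\}$. So (c) holds with $J=J_0$. $\square$

### A.3 Proof of Theorem 1

Put $\chi_L(u)=\chi(u-L)h(1/u)\,\mathrm e(-|\nu|/u)$. This function and all its derivatives are $O(1)$.

**Step 1: Poisson summation.** Fix $\kappa$ and a coset from Lemma 5. Replace $\log q$ by its interpolation. The total error is $O(W^Ce^{-R})$, which is negligible. Apply Poisson summation on $\Lambda$ and substitute $y=\nabla K_B(\eta)$. The contribution of the coset to $\mathcal T_\kappa$ becomes
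$$\frac1{|\Lambda|}\sum_{m\in\Lambda^*}\iint F(\eta,u)\,\mathrm e(\Phi_m)\,d\eta\,du,$$
where
$$F=\chi_L(u)\,\psi_\kappa(x_0+\nabla K_B(\eta))\,\det H_B(\eta)\;\mathrm e\Big(\frac{\log\sigma(\eta)}u\Big),$$
$$u\Phi_m=K_B(\eta)-(\eta-um)\cdot\nabla K_B(\eta)-P(e^u).$$
The support of $F$ lies in $U\times[L,L+1]$. By Lemma 5, its derivatives of order $j$ are $O(W^{C_1}(R^2L)^j)$, with $C_1$ independent of $j$.

Change variables from $\eta$ to $\xi=\eta-um$. Put $g(s)=1-e^s(1-s)$, so that $g'(s)=se^s$ and $g(s)=s^2/2+O(s^3)$ near zero. Define
$$P_{B,m}(z)=\sum_{a\in B}\nu_az^{m\cdot a},\qquad\tilde Q=\sum_{a\in B}w_a(um)\,g(a\cdot\xi),\qquad Q=\sum_{a\in B}w_a(um+\xi)(a\cdot\xi)^2.$$
Then
$$u\Phi_m=P_{B,m}(e^u)-P(e^u)-\tilde Q,\qquad Q\ge cR^6|\xi|^2\ \text{ on }\operatorname{supp}F.\tag{A.7}$$
Fix a smooth function $\rho$ with compact support in $(-2,2)$ that equals one on $[-1,1]$. Split $F$ into a *near part* $F\rho(Q/R^3)$ and a *far part* $F(1-\rho(Q/R^3))$.

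**Step 2: The far parts are negligible.** Let $\mathcal V=\xi\cdot\nabla_\xi$. Direct differentiation gives
$$\mathcal V\Phi_m=-Q/u,\qquad|\mathcal V^jQ|\le C_j(1+|\xi|)^jQ.$$
On $\operatorname{supp}F$ we have $|\xi|\le CL(1+|m|)$. We also have $|\xi|\ge|m|$ once $|m|$ exceeds a constant. On the support of the far part, $Q\ge R^3$. Together with (A.7), these bounds give $Q\ge cR^3(1+|m|)^2$ there.

Apply Lemma 1 with
$$M=W^{C_1},\qquad Z=R^2L^2(1+|m|),\qquad\lambda=cR^3(1+|m|)^2/L.$$
The far part contributes $O\big(W^{C_1}(L^3/R)^N(1+|m|)^{-N}\big)$ for every $N$. Since $R\ge W^\delta$, the sum over all $m$, cosets and $\kappa$ is negligible.

**Step 3: Near parts with $P_{B,m}\ne P$ are negligible.** On the support of a near part, (A.7) gives $|\xi|\le CR^{-3/2}$. If this support is nonempty, then $|um-\kappa_V|\le C$ for some $u\in[L,L+1]$. Hence $|m|\le C$, and
$$u\,m\cdot a\ge6\log R-C>0\qquad(a\in B).$$
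So $(B,m)$ lies in a finite set independent of $L$. Moreover, $P_{B,m}$ is a polynomial without constant term.

Now take $\mathcal V=\partial_u$ with $\xi$ held fixed. On the support of the near part, $Q$, $\tilde Q$ and all their $u$-derivatives are $O(R^3)$. Therefore
$$\mathcal V^j\big[F\rho(Q/R^3)\,\mathrm e(-\tilde Q/u)\big]=O(W^{C_1}R^{3j}).$$
Suppose that $P_{B,m}-P\ne0$. Its degree $k$ is at least one. The remaining phase $(P_{B,m}-P)(e^u)/u$ has derivative of order $W^k/L$, and its higher derivatives are $O(W^k/L)$. Lemma 1 bounds the integral by $O(W^{C_1}(R^3L/W)^N)$. The sum of all these terms is negligible.

If instead $P_{B,m}=P$, then $\sum_{a\in B}\nu_a=P(1)\ge|\nu|$. This forces $B=A$, and then $m\in\mathcal M_P$. Part 1 of the theorem follows.

**Step 4: Reassembling the remaining terms.** Fix $m\in\mathcal M_P$. Call $\kappa$ *close* if $|\kappa-Lm|\le C_2$, where $C_2$ is a sufficiently large constant. A close index occurs in (A.2). It has $w_a(\kappa)\ge cW$ for all $a$, so $R=R_0$ and $B=A$. By Step 3, every index with $B=A$ and a nonzero near part for $m$ is close, and that part is supported in $|\xi|\le1$.

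Conversely, let $|\xi|\le1$, $u\in[L,L+1]$ and $\eta=um+\xi$. By (C), $|\theta(\nabla K(\eta))-\eta|<1$. So every $\kappa$ with $\psi_\kappa(\nabla K(\eta))\ne0$ is close, and these cutoffs sum to one. By Lemma 5(c), the remaining terms for $m$ therefore add up to
$$I_m=\int\chi_L(u)\int_{|\xi|\le1}\rho(Q/R_0^3)\,\det H(\eta)\;\mathrm e\Big(\frac{\log J(\eta)-\tilde Q}u\Big)\,d\xi\,du.$$

**Step 5: The main term.** Put $H_u=H(um)$, so that $H_u\succeq cWI$, and substitute $\xi=H_u^{-1/2}s$. For $|\xi|\le1$ we have $Q\asymp|s|^2$. Thus only $|s|\le CR_0^{3/2}$ contributes. In this ball $|\xi|=O(\varepsilon_L)$, where $\varepsilon_L=R_0^{3/2}W^{-1/2}$, and
$$Q=|s|^2(1+O(\varepsilon_L)),\qquad\tilde Q=\tfrac12|s|^2(1+O(\varepsilon_L)),$$
$$\det H(\eta)=\det H_u\,(1+O(\varepsilon_L)),\qquad\log J(\eta)=\log J(um)+O(\varepsilon_L).$$
The inner integral is therefore
$$(\det H_u)^{1/2}\,\mathrm e\Big(\frac{\log J(um)}u\Big)\Big[\int_{\mathbb R^d}\rho(|s|^2/R_0^3)\,e^{-i\pi|s|^2/u}\,ds+O(R_0^{3d/2+3}\varepsilon_L)\Big].$$
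The error term tends to zero by the choice of $\delta$. Since $R_0^3/u\to\infty$, the Fresnel integral in the bracket equals $e^{-i\pi d/4}u^{d/2}(1+o(1))$.

Next, $\det H_u=c_me^{\Delta_mu}(1+o(1))$. Lemma 5(c) then gives $\log J(um)=-\Delta_mu/2+O(1)$, and hence
$$\mathrm e(\log J(um)/u)=(-1)^{\Delta_m}+o(1).$$
Finally, $h$ vanishes to at most finite order at zero, so $\chi_L(u)=\chi(u-L)h(1/L)(1+o(1))$. Combining these estimates gives
$$I_m=(-1)^{\Delta_m}e^{-i\pi d/4}h(1/L)L^{d/2}W^{\Delta_m/2}\Big(\sqrt{c_m}\int\chi(t)e^{\Delta_mt/2}dt+o(1)\Big).$$
Sum over $m\in\mathcal M_P$. The terms with $\Delta_m=\Delta$ have the same phase, so they cannot cancel. All other terms have smaller order. This proves part 2. $\square$

## B Proof of Identifiability

We first show that the polynomials $P_m$ separate inequivalent laws. Order reduced cluster laws lexicographically by their *size* $(|\nu|,|A|,d)$.

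**Lemma 6.** *Let $\nu,\nu'$ be inequivalent reduced cluster laws, and suppose that the size of $\nu'$ is at most that of $\nu$. Then every $m\in\mathcal M$ outside a finite union of proper subspaces of $\mathbb R^d$ satisfies $P_m\ne P'_{m'}$ for all $m'\in\mathcal M'$.*

*Proof.* Exclude the hyperplanes $m\cdot(a-b)=0$ for distinct $a,b\in A$. Then $P_m$ has exactly $|A|$ terms.

Suppose that $P_m=P'_{m'}$. Evaluating at one gives $|\nu|=|\nu'|$, so $|A'|\le|A|$. Counting terms gives $|A'|=|A|$, so $d'\le d$. Matching the terms gives a bijection $\beta:A\to A'$ with $\nu'_{\beta a}=\nu_a$ and $m\cdot a=m'\cdot\beta a$. Thus $m$ belongs to the subspace
$$E_\beta=\{v\in\mathbb R^d:\text{some }v'\in\mathbb R^{d'}\text{ has }v\cdot a=v'\cdot\beta a\text{ for all }a\in A\}.$$

If $E_\beta=\mathbb R^d$, then taking $v=e_1,\dots,e_d$ gives a linear map $T:\mathbb R^{d'}\to\mathbb R^d$ with $T\beta a=a$ for all $a$. It is onto because $A$ spans $\mathbb R^d$. It is then bijective because $d'\le d$. This contradicts inequivalence. So $E_\beta$ is proper, and there are only finitely many $\beta$. $\square$

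### B.1 Proof of Theorem 2

**If part.** Equivalent laws have equal spectra, so the two unions are equal.

**Only if part.** Choose a reduced representative $\nu$ of each equivalence class that occurs in either list. Put
$$h_\nu(z)=\sum_{s:\ \nu^{(s)}\cong\nu}\mathrm e(z\log\omega_s)-\sum_{t:\ \nu'^{(t)}\cong\nu}\mathrm e(z\log\omega'_t).$$
Exponentials with distinct frequencies are linearly independent. It therefore suffices to show that every $h_\nu$ vanishes identically.

Suppose not. Let $\mathcal C$ be the set of representatives with $h_\nu\not\equiv0$, and choose $\nu^*\in\mathcal C$ of maximal size. Its set $\mathcal M$ consists of the lattice points in a nonempty open cone, so finitely many proper subspaces cannot cover it. By Lemma 6, $\nu^*$ has a polynomial $P=P_m$ that is not a polynomial of any other member of $\mathcal C$. Also $P(1)=|\nu^*|\ge|\nu|$ for all $\nu\in\mathcal C$.

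Use this $P$ in (2), and write $\mathcal S,\mathcal S'$ for the two unions. By the definition of $h_\nu$,
$$\sum_{t\in\mathcal S}\varphi^1_L(t)-\sum_{t\in\mathcal S'}\varphi^1_L(t)=\sum_{\nu\in\mathcal C}\mathcal T_\nu^{h_\nu}(L).\tag{B.1}$$
By Theorem 1, all terms on the right are negligible except that of $\nu^*$. That term has modulus at least $cL^{-k}W^{D/2}$, where $D=\deg P$ and $k$ is the order of vanishing of $h_{\nu^*}$ at zero.

On the left, only the two thin parts remain. Let $\gamma<1/2$ be an exponent valid for both, and choose $\varepsilon>0$ with $\gamma(D+\varepsilon)<D/2$. There are $O(W^{\gamma(D+\varepsilon)})$ entries with $-\log t\le W^{D+\varepsilon}$, and each contributes $O(1)$. By Lemma 2 and thinness, all other entries together contribute $O(1)$. This contradicts (B.1) for large $L$. $\square$

### B.2 Proof of Theorem 3 and Corollary 1

**Removing the noise.** If $\Sigma\ne\Sigma'$, then, after possibly exchanging the models, some vector $v$ has $c=v^\top(\Sigma-\Sigma')v>0$. Characteristic functions show that the law of $v\cdot f'(S',\mathbf X')$ is the law of $v\cdot f(S,\mathbf X)$ convolved with $N(0,c)$. The former is discrete, while the convolution has no atoms. Hence $\Sigma=\Sigma'$. Dividing by the Gaussian characteristic function shows that $f(S,\mathbf X)$ and $f'(S',\mathbf X')$ have the same law.

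**Part 1.** By injectivity, $(S,\mathbf X)$ and $(S',\mathbf X')$ have the same spectrum. By (1), each spectrum is a union of the kind in Theorem 2. So the regimes can be matched with equal weights and equivalent cluster laws.

For a matched pair, both cluster sets are nonnegative and contain all unit vectors. Thus $d_s=d'_s$, and both $T$ and $T^{-1}$ have nonnegative integer entries. The vector $e_i=T^{-1}(Te_i)$ is a sum of $|Te_i|_1$ nonzero vectors in $\mathbb N^{d_s}$. Hence $|Te_i|_1=1$, and $T$ is a permutation matrix.

**Part 2.** After relabelling, the two latent laws coincide. Every state has positive probability, so $f$ and $f'$ have the same image. The map $\tau=f^{-1}\circ f'$ is a permutation that preserves probabilities. Conversely, any such permutation preserves the latent law, and hence the law of $Y$.

**Part 3.** If there are no ties, then $\tau$ is the identity. Within one regime, (1) shows that $p(x)/p(0)$ is a polynomial in the parameters $(\mu,\alpha)$. At $\alpha=0$ it equals $\prod_i\mu_i^{x_i}/x_i!$, where the product runs over the encoded vertices. Distinct states therefore give distinct polynomials, and each possible tie is a null set.

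For states in different regimes, fix all parameters except the weights. A tie is then a proper linear condition on the weight simplex, so it is also a null set. There are only countably many pairs of states.

**Corollary 1.** The common law determines $A$. By (G1) and (G2), the two DAGs have the same skeleton and the same triples $i\to j\leftarrow k$. So a vertex $j$ with at least two parents has the same parents in both. Its parameters are determined by the identity $\mathbb E[X_j\mid\mathbf X_{Pa(j)}]=\mu_j+\sum_{i\in Pa(j)}\alpha_{i,j}X_i$ and full support. $\square$

### B.3 Proof of Theorem 4

The true model $\vartheta_0$ lies in some $\Theta_{j_0}$. This set is a finite disjoint union of compact boxes, one for each DAG. On each box, $\vartheta\mapsto p_\vartheta$ is continuous in $\ell^1$ by Scheffé's lemma. Decreasing rearrangement does not increase $\ell^2$ distance, so $\vartheta\mapsto\mathsf s(\vartheta)$ is continuous in $\ell^2$.

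Let $p_n$ be the empirical mass function of the latent sample. Its decreasing rearrangement is $\hat{\mathsf s}$, and $\mathbb E\|p_n-p\|_2^2\le1/n$. We work on the event $\|p_n-p\|_2\le n^{-1/3}$, whose probability tends to one. For $n\ge j_0$, the algorithm then returns $\tilde\vartheta\in\Theta_{j_0}$ with
$$\|\mathsf s(\tilde\vartheta)-\mathsf s(\vartheta_0)\|_2\le2n^{-1/3}.$$

By compactness, for large $n$ the box containing $\tilde\vartheta$ also contains a model $\vartheta^*$ with $\mathsf s(\vartheta^*)=\mathsf s(\vartheta_0)$, at distance $o(1)$ from $\tilde\vartheta$. By Theorem 2 and the argument for Part 1 above, $\vartheta^*$ has mass function $p$ after a permutation. This proves the first claim. After that permutation, $\|p_{\tilde\vartheta}-p\|_\infty=o(1)$.

Fix $x$, and let $k$ be its rank under $\tilde\vartheta$. Then
$$|\mathsf s_k(\vartheta_0)-p(x)|\le|\mathsf s_k(\vartheta_0)-\mathsf s_k(\tilde\vartheta)|+|p_{\tilde\vartheta}(x)-p(x)|=o(1).$$
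The positive number $p(x)$ is isolated among the values of $p$. So $\mathsf s_k(\vartheta_0)=p(x)$ for large $n$, and
$$|\hat p(x)-p(x)|=|\hat{\mathsf s}_k-\mathsf s_k(\vartheta_0)|\le\|p_n-p\|_2=O_P(n^{-1/2}).$$
The value labelled $x$ is $f(x')$ for a state with $p_n(x')=\hat{\mathsf s}_k$. Thus $p(x')=p(x)+o(1)$, and isolation gives $p(x')=p(x)$. $\square$

### B.4 Proof of Proposition 1

On $\mathbb N^d$, let $g(0)=0$ and $g(x)=|x|_1^{-2d}$ for $x\ne0$. This function is summable. If $x=y+y'$, then one of $y,y'$ has $\ell^1$-norm at least $|x|_1/2$. Hence $g*g\le Cg$.

List the positive values of $g$ in decreasing order as $\bar g(1),\bar g(2),\dots$, and put $\bar g(0)=0$. Counting lattice points gives $\bar g(k)\asymp k^{-2}$. The same argument then gives $\bar g*\bar g\le C\bar g$ on $\mathbb N$.

By induction, $g^{*j}\le C^{j-1}g$. For small $\varepsilon>0$, the convolution logarithm of $\delta_0+\varepsilon g$ converges in $\ell^1$ and satisfies
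$$\sum_{j\ge1}\frac{(-1)^{j-1}}j\varepsilon^jg^{*j}\ \ge\ \varepsilon g\Big(1-\sum_{j\ge1}(C\varepsilon)^j\Big)\ \ge\ \frac{\varepsilon g}2.$$
So $(\delta_0+\varepsilon g)/(1+\varepsilon\|g\|_1)$ is compound Poisson, with a positive rate at every nonzero state. The same holds for $\bar g$, with a common small $\varepsilon$. The two laws have the same spectrum by construction. $\square$
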